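\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}\Large\bf
Joint synchronizability of a homogeneous network and its complement: sharp lower bounds
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

{\bf Abstract.}\,\, This paper asks how badly a network and its complement can synchronize at the same time. For every regular graph, the two Laplacian eigenratios are shown to have sum greater than $1/3$, and this constant is best possible. For regular graphs with a sufficiently large number $N$ of nodes, the sum is at least $(N+2)/(3N)$, with equality only for the disjoint union of $K_{d+1}$ and $K_{d,d}$ and for its complement. The best constant in every nonnegatively weighted lower bound for the algebraic connectivities of a regular graph and its complement is also found. For vertex-transitive graphs, the closure of the set of pairs of eigenratios is determined completely.

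\section{Introduction}

How easily coupled oscillators synchronize depends on the graph along which they are coupled. Let $G$ be a simple graph with $N\ge2$ nodes and Laplacian matrix $L=(L_{ij})$, whose eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots\le\lambda_N$. The associated network is
\[
\dot\xi_i=\Phi(\xi_i)-c\sum_{j=1}^N L_{ij}H(\xi_j),\qquad i=1,\dots,N,
\]
with node dynamics $\Phi$, linking function $H$ and coupling strength $c>0$. When the synchronized region is a bounded interval, the standard index of synchronizability is the eigenratio $r(G)=\lambda_2/\lambda_N$ \cite{BP}.

Duan, Liu and Chen \cite{DLC} estimated $r(G)$ by examining $G$ together with its complement $G^c$, with homogeneous networks as the main application. Their obstructions lie in both graphs. If the nodes of maximum degree contain an induced even cycle in $G$, and the same holds in $G^c$, then their theorem lowers the degree bounds for $r(G)$ and $r(G^c)$ simultaneously. This suggests the opposite question. {\it How small can the eigenratios of a homogeneous network and of its complement be at the same time?}

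Without homogeneity both can be close to zero. Einollahzadeh and Karkhaneei \cite{EK} proved that $\lambda_2(G)+\lambda_2(G^c)\ge1$. Hence $r(G)+r(G^c)\ge1/N$, and the star attains this. Pairs $(\lambda_2(G),\lambda_2(G^c))$ with both entries below $1$ were studied in \cite{BEHK}. Lin, Wang and Cai \cite{LWC} bounded $1/r(G)+1/r(G^c)$ from below, which limits synchronizability from above. The sum of the random-walk spectral gaps of $G$ and $G^c$ can also tend to zero, and the sharp rates are given in \cite{SZD}. For regular graphs this sum was shown to be at least $1/(N-1)$ in \cite{FKK}. Kim and Madras \cite{KM} showed that, for fixed $0<a<b<1$ and large $N$, the larger gap is at least $a^4(1-b)^4/2^{13}$ when all degrees lie in $[aN,bN]$.

The closest result is due to Nikiforov \cite{N}, who proved the asymptotically sharp bound $N/\sqrt2$ for the sum of the second largest adjacency eigenvalues of $G$ and $G^c$. For regular graphs it gives $\lambda_2(G)+\lambda_2(G^c)\ge(1-1/\sqrt2)N-1$. However, the graphs that are extremal for that bound do not minimize $r(G)+r(G^c)$, and the trace inequality behind it is too weak to find the minimum.

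In this paper it is proved that every regular graph satisfies
\[
4\lambda_2(G)+3\lambda_2(G^c)\ge N\qquad\mbox{and}\qquad r(G)+r(G^c)>\frac13 ,
\]
and that both bounds are asymptotically sharp. The main tool is an improvement of the trace inequality for edge densities between $1/3$ and $1/2$. It is obtained by projecting the rows of the adjacency matrix onto a plane and adapting the proof of Jung's theorem on enclosing discs \cite{J}. A different reduction to small point configurations was used by Paulin \cite{P} for the largest adjacency eigenvalues of arbitrary graphs.

Section 2 proves the improved trace inequality. Section 3 treats regular graphs and identifies the extremal ones for large $N$. Section 4 treats nearly regular graphs and vertex-transitive graphs. Section 5 states what remains open.

By convention, $r(G)=0$ if $G$ is disconnected. For complete and edgeless graphs all the bounds below are immediate, and these graphs are excluded in the proofs.

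\section{Preliminaries}

The adjacency matrix of $G$ is denoted by $A$, the all-one vector by $\one$, and the all-one matrix by $J$. The symbol $\E$ means the average over nodes, and vectors are given the inner product $\E(\phi\psi)$. Write
\[
r=r(G),\qquad s=r(G^c),\qquad x=\lambda_2(G)/N,\qquad y=\lambda_2(G^c)/N .
\]

{\bf Lemma 1}\,\cite{M}\, For every graph, $\lambda_i(G^c)=N-\lambda_{N+2-i}(G)$ for $2\le i\le N$. In particular, $\lambda_N(G)\le N$.

\medskip
If $G$ is neither complete nor edgeless, then $\lambda_2<\lambda_N$, so $x+y<1$ and
\begin{equation}\label{conv}
r=\frac{x}{1-y},\quad s=\frac{y}{1-x},\qquad
x=\frac{r(1-s)}{1-rs},\quad y=\frac{s(1-r)}{1-rs}.
\end{equation}

It is convenient to allow weights. A {\it regular matrix of density $p$} is a symmetric matrix $W$ of order $N\ge3$ with entries in $[0,1]$ and all row sums equal to $pN$. Let $\alpha N$ and $-\beta N$ be its largest and smallest eigenvalues on $\one^\perp$, with orthonormal eigenvectors $f,g\perp\one$. Put
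\begin{equation}\label{xy}
x=p-\alpha,\qquad y=1-p-\beta .
\end{equation}
Then $xN$ and $yN$ are the smallest eigenvalues on $\one^\perp$ of the Laplacian matrices of $W$ and $J-W$. For a $d$-regular graph, take $W=A$ and $p=d/N$; the two meanings of $x,y$ then agree. Replacing $W$ by $J-W$ changes $(p,\alpha,\beta,x,y)$ into $(1-p,\beta,\alpha,y,x)$. Since $W$ has spectral radius $pN$ and ${\rm tr}\,W^2\le pN^2$,
\begin{equation}\label{trace}
|\alpha|,|\beta|\le p,\qquad \alpha^2+\beta^2\le p(1-p),\qquad x+y\ge1-\sqrt{2p(1-p)} .
\end{equation}

{\bf Lemma 2}\,\, For a regular matrix of density $p$, let $X_u=(\alpha f(u),-\beta g(u))\in\mathbb R^2$ and $D_{uv}=|X_u-X_v|^2$. Then, for all nodes $u,v,w$,
\[
|X_u|^2\le p(1-p),\qquad D_{uv}\le2p,\qquad D_{uv}+D_{vw}+D_{uw}\le2 .
\]

{\bf Proof}\,\, The inner products of row $u$ of $W$ with $\one,f,g$ are $p,\alpha f(u),-\beta g(u)$. Bessel's inequality gives $p^2+|X_u|^2\le p$ and
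\[
D_{uv}\le\E_z(W_{uz}-W_{vz})^2\le\E_z|W_{uz}-W_{vz}|\le2p .
\]
The three distances between any three numbers in $[0,1]$ have sum at most $2$, which gives the last claim. \hfill$\Box$

\medskip
{\bf Lemma 3}\,\, For a regular matrix of density $p\in[\frac13,\frac12]$,
\[
\alpha^2+\beta^2\le\frac{2p^2}{6p-1}=p(1-p)-\frac{p(3p-1)(1-2p)}{6p-1}.
\]

{\bf Proof}\,\, Let the smallest disc containing all the points $X_u$ have centre $Y$ and radius $\varrho$. Since $\E X_u=0$,
\[
\alpha^2+\beta^2=\E|X_u|^2\le\E|X_u-Y|^2\le\varrho^2 .
\]
The centre lies in the convex hull of the points on the boundary circle, since otherwise a small shift would reduce the radius. By Carath\'eodory's theorem, $Y$ is a convex combination of three boundary points, with repetitions allowed. Label them $1,2,3$ so that their weights satisfy $w_1\le w_2\le w_3$, and put $t=w_1+w_2$. By Lemma 2,
\begin{align*}
\varrho^2&=\sum_i w_i|X_i-Y|^2=\sum_{i<j}w_iw_jD_{ij}\\
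&=w_1w_2(D_{12}+D_{13}+D_{23})+w_1(w_3-w_2)D_{13}+w_2(w_3-w_1)D_{23}\\
&\le 2pt(1-t)+(2-4p)w_1w_2\le 2pt-\left(3p-\tfrac12\right)t^2 .
\end{align*}
The maximum of the last expression over $t$ is $2p^2/(6p-1)$. \hfill$\Box$

\medskip
Lemma 3 will be used with two identities, both checked by expansion:
\begin{align}
p^2+\left(\tfrac23-p\right)^2-\frac{2p^2}{6p-1}&=\frac{12(p-\frac13)^3}{6p-1},\label{id1}\\
\frac{(2+p)^2}{25}-\frac{2p^2}{6p-1}&=\frac{(1-2p)(12p-3p^2-4)}{25(6p-1)}.\label{id2}
\end{align}

For $d\ge1$, let $\Gamma_d$ be the disjoint union of $K_{d+1}$ and $K_{d,d}$. It is $d$-regular, with $N=3d+1$ and $\lambda_N=2d$.

\medskip
{\bf Lemma 4}\,\, If $G$ is $d$-regular and disconnected, then $r+s=y\ge\frac{N+2}{3N}$, with equality if and only if $G=\Gamma_d$.

{\bf Proof}\,\, Each component has at least $d+1$ nodes, and hence at most $N-d-1$. Lemma 1, applied to the components, gives $\lambda_N\le N-d-1$. Also $\lambda_N\le2d$. Thus $3\lambda_N\le2N-2$, which is the stated bound. Equality means that $\lambda_N=2d$ and $N=3d+1$. In that case some component is bipartite and has at least $2d$ nodes, while another has at least $d+1$ nodes. So $G=\Gamma_d$. \hfill$\Box$

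\section{Graphs having equal node degrees}

\subsection{Bounds for the algebraic connectivities}

{\bf Theorem 1}\,\, For every regular graph, and more generally every regular matrix, the following statements hold:

(i)\, $4x+3y\ge1$ and $3x+4y\ge1$.

(ii)\, For all $a,b\ge0$,
\[
ax+by\ge\min\left\{\frac a3,\ \frac b3,\ \frac{a+b-\sqrt{a^2+b^2}}2\right\}.
\]
For each $a,b$, the right side is the infimum of $ax+by$ over regular graphs.

(iii)\, If $|x-y|\le\frac18$, then $(\frac12-x)^2+(\frac12-y)^2\le\frac14$.

\medskip
{\bf Proof}\,\, Put $\varepsilon=\frac12-p$. First suppose that $p\ge\frac38$, and let $a^2+b^2=1$ with $0<b\le a\le\frac43b$. Then $0\le a-b\le\frac15$. If $p\ge\frac12$, then $\varepsilon\le0$ and $\sqrt{\alpha^2+\beta^2}\le\frac12$. If $\frac38\le p\le\frac12$, then $12p-3p^2-4>0$, so Lemma 3 and (\ref{id2}) give $\sqrt{\alpha^2+\beta^2}\le\frac{2+p}5=\frac12-\frac\varepsilon5$. In both cases the Cauchy--Schwarz inequality yields
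\begin{equation}\label{lin}
ax+by=\frac{a+b}2-\varepsilon(a-b)-(a\alpha+b\beta)\ge\frac{a+b-1}2 .
\end{equation}

(i)\, By complementation it suffices to prove the first inequality. For $p\ge\frac38$ it is (\ref{lin}) with $(a,b)=(\frac45,\frac35)$. For $p\le\frac13$, (\ref{trace}) gives $x\ge0$ and $y\ge1-2p\ge\frac13$. Now let $\frac13<p<\frac38$, and suppose that $4x+3y<1$. Then $\alpha=p-x$ and $\beta>\frac23-p+\frac43x>0$, so
\[
\alpha^2+\beta^2>p^2+\left(\tfrac23-p\right)^2+2x\left(\tfrac89-\tfrac73p\right)+\tfrac{25}9x^2
\ge p^2+\left(\tfrac23-p\right)^2 .
\]
By (\ref{id1}), this contradicts Lemma 3.

(ii)\, Assume that $a\ge b$. If $3a\ge4b$, then $ax+by\ge\frac b3(4x+3y)\ge\frac b3$. Otherwise scale so that $a^2+b^2=1$. The case $p\ge\frac38$ is (\ref{lin}). If $p<\frac38$, then $x+y\ge1-\sqrt{15/32}>\frac3{10}$ by (\ref{trace}), and
\begin{align*}
ax+by&=(a-b)(4x+3y)+(4b-3a)(x+y)\\
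&\ge\frac a{10}+\frac b5=\frac{a+b}2-\frac{4a+3b}{10}\ge\frac{a+b-1}2 .
\end{align*}
Sharpness is shown in Examples 1 and 2 below.

(iii)\, Every regular matrix satisfies
\[
\alpha^2+\beta^2\le\frac14-\frac{|\varepsilon|}4+\frac{\varepsilon^2}2 .
\]
To see this, assume by complementation that $\varepsilon\ge0$. For $\varepsilon\le\frac16$, the bound of Lemma 3 equals $\frac14-\frac\varepsilon4+\frac{\varepsilon^2}{4(1-3\varepsilon)}$, which suffices. For $\varepsilon\ge\frac16$, the bound $\frac14-\varepsilon^2$ from (\ref{trace}) suffices. Hence, when $|x-y|\le\frac18$,
\[
\left(\tfrac12-x\right)^2+\left(\tfrac12-y\right)^2=\alpha^2+\beta^2+2\varepsilon(y-x)-2\varepsilon^2\le\tfrac14 .
\]
This proves (iii). \hfill$\Box$

\medskip
{\bf Example 1}\,\, For $\Gamma_d$, the pair $(x,y)$ tends to $(0,\frac13)$ as $d\to\infty$, and for $\Gamma_d^c$ it tends to $(\frac13,0)$. Connected graphs have the same limits. For $d\ge3$, replace an edge $u_1u_2$ of $K_{d+1}$ and an edge $v_1v_2$ of $K_{d,d}$ by $u_1v_1$ and $u_2v_2$. The new graph is regular, both it and its complement are connected, and each eigenvalue changes by at most $2$.

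\medskip
{\bf Example 2}\,\, Take node sets ${\cal V}_1,\dots,{\cal V}_4$ of sizes $k,l,l,k$, with $k,l\ge2$. Make ${\cal V}_1$ and ${\cal V}_4$ cliques, join ${\cal V}_i$ completely to ${\cal V}_{i+1}$ for $i=1,2,3$, and delete a perfect matching between ${\cal V}_2$ and ${\cal V}_3$. This is a variant of the construction in \cite{N}. The graph is regular of degree $N/2-1$, and both it and its complement are connected.

Restoring the matching and adding loops on ${\cal V}_1\cup{\cal V}_4$ changes $A$ by a matrix of norm $1$. The nonzero eigenvalues of the resulting matrix are $k+l$ and the two eigenvalues of $\left(\begin{smallmatrix}k&l\\k&-l\end{smallmatrix}\right)$. These two have opposite signs, sum $k-l$, and sum of squares $N^2/4$. Thus, as $k,l\to\infty$ in all ratios, $(x,y)$ accumulates at every point of the quarter circle
\begin{equation}\label{circle}
\left(\tfrac12-x\right)^2+\left(\tfrac12-y\right)^2=\tfrac14,\qquad x,y\le\tfrac12 .
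\end{equation}
The minimum of $ax+by$ on this arc is $\frac12(a+b-\sqrt{a^2+b^2})$.

\medskip
For regular graphs, Theorem 1 also gives the best constant in the spectral gap problem of \cite{FKK,KM}.

\medskip
{\bf Corollary 1}\,\, If $G$ is $d$-regular with $1\le d\le N-2$, then
\[
\frac{\lambda_2(G)}d+\frac{\lambda_2(G^c)}{N-1-d}>\frac12 ,
\]
and $\frac12$ is best possible.

{\bf Proof}\,\, By complementation assume that $p<\frac12$. If $p\le\frac13$, the second term exceeds $\frac{1-2p}{1-p}\ge\frac12$. Otherwise the sum exceeds $2x+\frac32y\ge\frac12$. For $\Gamma_d$ the sum is $\frac{d+1}{2d}$. \hfill$\Box$

\subsection{Bounds for the eigenratios}

{\bf Theorem 2}\,\, For every regular graph $G$, the following statements hold:

(i)\, $r(G)+r(G^c)>\frac13$. The constant is best possible, even if $G$ and $G^c$ are required to be connected.

(ii)\, If neither of $r=r(G)$ and $s=r(G^c)$ exceeds twice the other, then
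\[
\sqrt{2(r+s)}+\sqrt{rs}\ge1 .
\]
Every nonnegative pair giving equality is a limit of pairs of eigenratios of regular graphs and their complements.

\medskip
{\bf Proof}\,\, Assume that $x\le y$, or equivalently $r\le s$.

(i)\, By (\ref{conv}),
\begin{equation}\label{key}
r+s-\frac13=\frac{(4x+3y-1)(1-y)+3x(y-x)}{3(1-x)(1-y)} .
\end{equation}
By Theorem 1 (i), both terms of the numerator are nonnegative. They vanish together only at $(x,y)=(0,\frac13)$ and $(\frac17,\frac17)$. The first point is excluded by Lemma 4. The second is excluded by (\ref{trace}), which gives $x+y\ge1-1/\sqrt2>\frac27$. Sharpness follows from Example 1.

(ii)\, Put $S=r+s$ and $P=rs$. By (\ref{conv}),
\begin{equation}\label{curve}
(1-2x)^2+(1-2y)^2-1=\frac{(1+P-2S)^2-4P}{(1-P)^2}.
\end{equation}
Suppose that $\sqrt{2S}+\sqrt P<1$. Then $1+P-2S>2\sqrt P$, so (\ref{curve}) is positive. The hypothesis gives $s-r\le S/3$ and hence $P\ge2S^2/9$. Thus $\sqrt{2S}+\sqrt2\,S/3<1$, which forces $S<0.36$ and $P<0.04$. Therefore $y-x=(s-r)/(1-P)<0.12/0.96=\frac18$, contradicting Theorem 1 (iii).

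A pair giving equality has $r,s\le\frac12$. By (\ref{conv}) and (\ref{curve}) it corresponds to a point of (\ref{circle}), so Example 2 applies. \hfill$\Box$

\medskip
{\bf Remark 1}\,\, The inequalities (\ref{trace}) alone do not give (i). They allow $p=\alpha=0.4$ and $\beta=0.28$, for which $r+s=0.32$. Note also that $x+y$ is asymptotically smallest in Example 2 with $k=l$, where $r+s\to6-4\sqrt2\approx0.343$. So the sum of the algebraic connectivities and the sum of the eigenratios are minimized by different graphs.

\subsection{The extremal graphs}

{\bf Theorem 3}\,\, There is an $N_0$ such that every regular graph $G$ with $N\ge N_0$ nodes satisfies
\[
r(G)+r(G^c)\ge\frac{N+2}{3N},
\]
with equality if and only if $G$ or $G^c$ is $\Gamma_d$ for some $d$.

\medskip
{\bf Proof}\,\, By Lemma 4, the statement holds if $G$ or $G^c$ is disconnected. So suppose that there is a sequence of regular graphs, of degree $d=pN$, with $N\to\infty$, $0<x\le y$ and $r+s\le\frac{N+2}{3N}$. Subsequences are taken whenever needed, and all error terms are uniform over the nodes.

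\smallskip
{\it Step 1: the limiting parameters.} By (\ref{key}) and the argument following it, $(x,y)\to(0,\frac13)$. Let $p\to p_0$. Then $\alpha\to p_0$ and $\beta\to\frac23-p_0$, so (\ref{trace}) gives $\frac13\le p_0<\frac12$. Lemma 3 and (\ref{id1}) exclude $p_0>\frac13$. Hence $p,\alpha,\beta\to\frac13$.

\smallskip
{\it Step 2: the limiting eigenvectors.} Put $Z_u=(f(u),g(u))$. Then $\E Z_u=0$ and $\E|Z_u|^2=2$, while Lemma 2 gives $|Z_u|^2\le2+o(1)$ and $|Z_u-Z_v|^2\le6+o(1)$. So the distribution of $Z_u$ converges weakly to a measure of mean zero on the circle of radius $\sqrt2$. Any two points of its support subtend an angle of at most $2\pi/3$.

The origin lies in the convex hull of three support points $z_1,z_2,z_3$. The three angles between them have sum $2\pi$, so the triangle is equilateral. Every other point of the circle makes an angle greater than $2\pi/3$ with some $z_i$. Thus the measure is supported on $z_1,z_2,z_3$, and it is uniform because its mean is zero. Accordingly, the nodes split into sets ${\cal V}_1,{\cal V}_2,{\cal V}_3$ of sizes $N/3+o(N)$, with $Z_u=z_i+o(1)$ for all but $o(N)$ nodes $u\in{\cal V}_i$. Call these nodes {\it typical}.

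Let $R={\rm diag}(1,-1)$. The spectral decomposition of $A$ gives
\[
\E_{u,v}\bigl(A_{uv}-p-\alpha f(u)f(v)+\beta g(u)g(v)\bigr)^2=p-p^2-\alpha^2-\beta^2\to0 .
\]
Hence each number $\frac13(1+z_i\cdot Rz_j)$ is $0$ or $1$. For fixed $j$ these three numbers have sum $1$, so $Rz_j=z_i$ for some $i$. Therefore the reflection $R$ fixes one vertex of the triangle and exchanges the other two. After relabelling, and changing the sign of $f$ if necessary,
\[
z_1=(\sqrt2,0),\qquad z_2,z_3=\bigl(-1/\sqrt2,\ \pm\sqrt{3/2}\bigr).
\]

Let $t_i(u)$ be the fraction of the neighbours of $u$ that lie in ${\cal V}_i$. The eigenvalue equations give $RZ_u=\sum_it_i(u)z_i+o(1)$ for {\it every} node $u$. In particular, $\max f\to\sqrt2$ and $\min f\to-1/\sqrt2$. Define
\[
F=\frac{f-\min f}{\max f-\min f}\in[0,1].
\]
Then $\E F\to\frac13$ and ${\rm Var}\,F\to\frac29$, and every node satisfies
\begin{equation}\label{point}
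F(u)=t_1(u)+o(1),\qquad |g(u)|\le\sqrt{3/2}\,(1-F(u))+o(1).
\end{equation}
At typical nodes, $F=1-o(1)$ in ${\cal V}_1$ and $F=o(1)$ outside ${\cal V}_1$.

\smallskip
{\it Step 3: an estimate whose error is proportional to $\lambda_2=\lambda_2(G)$.} As in \cite{EK} and \cite[Lemma 3.1]{SZD}, the squared differences of one eigenvector are weighted by means of the other. The set ${\cal M}=\{u:\frac15<F(u)<\frac45\}$ contains no typical node. Let $h=F$ on ${\cal M}$, and elsewhere let $h$ be $F$ rounded to the nearest integer. Put
\[
m=\E h\to\tfrac13,\qquad \kappa_{uv}=h(u)(1-h(v))+h(v)(1-h(u))\in[0,1].
\]

Take a node $u_0$ with $F(u_0)=1$. The equation $LF=\lambda_2(F-\E F)$ gives $\sum_{v\sim u_0}(1-F(v))=\lambda_2(1-\E F)$. Since $1-h\le\frac54(1-F)$, summing $h$ over $u_0$ and its neighbours yields
\begin{equation}\label{mass}
Nm\ge d+1-\left(\tfrac56+o(1)\right)\lambda_2 .
\end{equation}
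Since $\E g=0$, $\E g^2=1$ and $m\le\frac12$,
\[
\sum_{u<v}\kappa_{uv}(g(u)-g(v))^2=N^2\left[m+(1-2m)\E(hg^2)+2(\E(hg))^2\right]\ge N^2m .
\]
The nonadjacent pairs contribute at most $g^TL(G^c)g=N\lambda_2(G^c)$ to the left side. Therefore
\begin{equation}\label{split}
N\lambda_2(G^c)\ge N^2m-\Sigma,\qquad\mbox{where}\quad \Sigma=\sum_{uv\in{\cal E}}\kappa_{uv}(g(u)-g(v))^2
\end{equation}
and ${\cal E}$ is the edge set of $G$. The sum $\Sigma$ is now compared with
\[
Q=\sum_{uv\in{\cal E}}(F(u)-F(v))^2=N\lambda_2\,{\rm Var}\,F=\left(\tfrac29+o(1)\right)N\lambda_2 .
\]

Consider an edge with no end in ${\cal M}$. It has $\kappa_{uv}=0$ unless, say, $F(u)\ge\frac45$ and $F(v)\le\frac15$. In that case, by (\ref{point}), it contributes at most $\frac32(\frac65)^2+o(1)$ to $\Sigma$ and at least $(\frac35)^2$ to $Q$. The ratio is at most $6+o(1)$.

Next let $u\in{\cal M}$ and $t=F(u)$. By (\ref{point}), $u$ has $td+o(N)$ typical neighbours in ${\cal V}_1$, for which $\kappa_{uv}=1-t$ and $(g(u)-g(v))^2\le\frac32+o(1)$. It has $(1-t)d+o(N)$ other typical neighbours, for which $\kappa_{uv}=t$ and $(g(u)-g(v))^2\le6+o(1)$. So all the edges at $u$ together contribute at most $\frac{15}2t(1-t)d+o(N)$ to $\Sigma$. The edges from $u$ to typical nodes contribute
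\[
td(1-t)^2+(1-t)dt^2+o(N)=t(1-t)d+o(N)
\]
to $Q$. Here $t(1-t)\ge\frac4{25}$ and $d\sim N/3$, so the ratio is at most $\frac{15}2+o(1)$.

No edge of $Q$ has been used twice. Hence $\Sigma\le(\frac{15}2+o(1))Q=(\frac53+o(1))N\lambda_2$, and (\ref{mass}) and (\ref{split}) give
\[
\lambda_2(G^c)\ge d+1-\left(\tfrac52+o(1)\right)\lambda_2 .
\]

\smallskip
{\it Step 4: the contradiction.} Adding twice the last inequality to $\lambda_2(G^c)\ge N-2d$ gives $y\ge\frac{N+2}{3N}-(\frac53+o(1))x$. Since $y\to\frac13$,
\[
r+s\ge\frac x{1-y}+y+xy=y+\left(\tfrac{11}6+o(1)\right)x\ge\frac{N+2}{3N}+\left(\tfrac16-o(1)\right)x .
\]
As $x>0$, this contradicts the choice of the sequence. \hfill$\Box$

\section{Other homogeneous graphs}

This section first weakens the assumption of regularity and then strengthens it.

\subsection{Graphs having nearly equal node degrees}

{\bf Theorem 4}\,\, Every graph $G$, with largest degree $d_{max}$ and smallest degree $d_{min}$, satisfies
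\[
r(G)+r(G^c)\ge\frac13-\frac{5(d_{max}-d_{min})}N .
\]

{\bf Proof}\,\, Let $\gamma=(d_{max}-d_{min})/N$. For a node $u$ of degree $d_u$, put $c_u=(d_{max}-d_u)/N\in[0,\gamma]$. The entries
\[
W_{uv}=\frac{A_{uv}+c_u+c_v}{1+2\gamma}
\]
form a regular matrix, with $W_{uv}\le\frac{A_{uv}+2\gamma}{1+2\gamma}$ and $1-W_{uv}\le\frac{1-A_{uv}+2\gamma}{1+2\gamma}$. Laplacian quadratic forms increase with the weights. So the two parameters (\ref{xy}) of $W$ are at most $\frac{x+2\gamma}{1+2\gamma}$ and $\frac{y+2\gamma}{1+2\gamma}$, where $x,y$ refer to $G$. Theorem 1 (i) gives $4x+3y\ge1-12\gamma$.

One may assume that $x\le y$ and $r+s<\frac13$, so that $x<\frac16$. Then (\ref{key}) gives $r+s-\frac13\ge-4\gamma/(1-x)\ge-5\gamma$. \hfill$\Box$

\subsection{Graphs having equivalent nodes}

A graph is {\it walk-regular} if every power of $A$ has constant diagonal. Such a graph is regular. Vertex-transitive graphs and distance-regular graphs are examples.

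\medskip
{\bf Theorem 5}\,\, Every walk-regular graph satisfies $\lambda_N-\lambda_2\le N/2$. The closure of the set of pairs $(r(G),r(G^c))$, over walk-regular graphs or over vertex-transitive graphs, is exactly
\[
\{(r,s)\in[0,1]^2:\ 2(r+s)-3rs\ge1\}.
\]
Consequently, $r(G)+r(G^c)\ge\frac12$ for these graphs.

\medskip
{\bf Proof}\,\, Consider the orthogonal projections onto the eigenspaces of $A$ in $\one^\perp$ for the distinct eigenvalues $\alpha N$ and $-\beta N$. Each is a polynomial in $A$, possibly minus $J/N$, and so has constant diagonal. Scale them to matrices $B$ and $C$ with unit diagonal. Both are positive semidefinite, so their entries lie in $[-1,1]$. Also $B\one=C\one=0$ and $BC=0$. Since $|b-c|\le1-bc$ for $b,c\in[-1,1]$,
\[
(\alpha+\beta)N^2=\sum_{u,v}\left(A_{uv}-\tfrac12\right)(B_{uv}-C_{uv})\le\frac12\sum_{u,v}(1-B_{uv}C_{uv})=\frac{N^2}2 .
\]
Now $\alpha+\beta=(\lambda_N-\lambda_2)/N=1-x-y=\frac{(1-r)(1-s)}{1-rs}$. Thus $\alpha+\beta\le\frac12$ is equivalent to $2(r+s)-3rs\ge1$.

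Conversely, take a pair $(r,s)$ in the stated set. The pairs with $r,s<1$ are dense in it, so assume that $r,s<1$. Define $x,y$ by (\ref{conv}), and put $a=x$ and $b=1-y$. Then $0\le a\le b\le1$ and $b-a\le\frac12$. Set
\[
w_2=\max\{a,2b-1\},\quad w_1=2a-w_2,\quad w_3=2b-w_2,\quad w_0=\tfrac13(w_1+w_2+w_3),
\]
so that $0\le w_1\le w_2\le w_3\le1$. In the group $\mathbb Z_2^n$ of order $N=2^n$, take a subgroup $U_0$ of index $4$, with other cosets $U_1,U_2,U_3$. Form a set $T$ by including each nonzero element of $U_i$ independently with probability $w_i$.

The Cayley graph with connection set $T$ is vertex-transitive. Each nontrivial character $\chi$ gives it the Laplacian eigenvalue $\sum_{t\in T}(1-\chi(t))$. For the three such characters that are trivial on $U_0$, the expected values are $N(w_i+w_j)/2$ with $1\le i<j\le3$. For all the others the expected value is $Nw_0$, the mean of these three. So the smallest and largest expected values are $aN$ and $bN$.

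Each eigenvalue is a sum of fewer than $N$ independent terms in $[0,2]$. By Hoeffding's inequality \cite{H}, it differs from its expected value by more than $N^{2/3}$ with probability at most $2\exp(-N^{1/3}/2)$. For large $N$, a union bound gives a set $T$ with $\lambda_2=(a+o(1))N$ and $\lambda_N=(b+o(1))N$. The two eigenratios then tend to $r$ and $s$. \hfill$\Box$

\medskip
{\bf Example 3}\,\, The cycle $C_6$ has $r=\frac14$, and its complement has $s=\frac25$. This pair was used in \cite[Example 2]{DLC} to show that the upper bound of that paper is attained. It also satisfies $2(r+s)-3rs=1$, so it attains the lower bound of Theorem 5 as well.

\section{Conclusion}

Homogeneity prevents a network and its complement from both synchronizing badly. The infimum of $r(G)+r(G^c)$ is $0$ over all graphs, $1/3$ over regular graphs, and $1/2$ over vertex-transitive graphs. For the last class, the closure of the set of pairs has been found completely. For regular graphs, the sharp lower boundary has been found where the two eigenratios are within a factor of two of each other, and on the coordinate axes. The boundary between these parts is not determined here. The proof of Theorem 3 gives no explicit value of $N_0$, and it remains open whether that theorem holds for every $N$.

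\end{document}
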